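# How Polynomial Degree Limits Learning from Weak Signals: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear label transformations make every fixed low-rank polynomial of a Gaussian input learnable from nearly $d$ samples. This guarantee is not uniform. When noise or network width makes the signal along each direction small, the sample size grows with an exponent that depends on the degree $q$. Polynomial regression bounds this exponent by $O(q)$, and earlier lower bounds showed only that it is unbounded. We show that noisy degree-$q$ polynomials of $r$ hidden directions can be learned to error $\varepsilon$ with $(d/\varepsilon)^{O(\sqrt{r^3q})}$ samples and time. For $r=\lceil\log_2q\rceil$, a statistical query lower bound matches this exponent up to logarithmic factors in $q$. More generally, the frontier for complexity $d^a\varepsilon^{-b}$ at this rank is $ab=\widetilde\Theta(q)$. Two-layer networks with up to $d$ orthonormal neurons and arbitrary degree-$q$ activations are also learnable with $(d/\varepsilon)^{O(\sqrt q)}$ samples and time. The algorithms rest on a new inequality: the information exponent of a polynomial times its noise sensitivity exponent is $O(r^2q)$. The lower bounds come from superorthogonal polynomials of nearly minimal degree.

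## 1 Introduction

Polynomials of a few hidden directions are a standard model of feature learning. The learner observes

$$
x\sim\mathcal N(0,I_d),\qquad y=P(U^\top x)+\xi,
$$

where $U\in\mathbb R^{d\times r}$ is unknown, $P$ is an unknown polynomial of degree $q$, and $\xi$ is noise. Methods that use the label linearly can need $d^{\Omega(q)}$ samples (Damian et al., 2022). Transforming the label removes $q$ from the exponent of $d$ (Chen and Meka, 2020; Lee et al., 2024).

The gain has a price when the signal is weak. If $P$ has size $\varepsilon$ and the first useful transformation is the $L$-th power, the useful statistic has size $\varepsilon^L$. The same loss occurs in a wide network, where each neuron sees the others as noise. Oko et al. (2024) and Defilippis et al. (2026) showed that the resulting exponents become arbitrarily large as $q$ grows, but gave no rate. This leaves a basic question open. *How does the cost of learning from weak signals grow with the degree? In the worst case, do label transformations improve on an exponent linear in $q$?*

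We show that they do, and that the exponent grows as $\sqrt q$. Our contributions are the following.

- **A Degree Inequality for Label Powers.** A degree-$q$ polynomial in $r$ variables with information exponent $p$ has a power of order $O(r^2q/p)$ that correlates with a quadratic. Conversely, we construct polynomials of degree $\widetilde O(KL)$ in $O(\log L)$ variables whose first $L$ powers have no Hermite coefficients of degrees $1,\dots,K$.

- **The Dimension–Accuracy Trade-off.** We give a spectral learner that needs no non-degeneracy assumption, and a statistical query (SQ) lower bound. At logarithmic rank they determine the trade-off between the exponents of $d$ and $1/\varepsilon$ up to logarithmic factors in $q$. The exponent of $d/\varepsilon$ is $q^{1/2+o(1)}$ whenever $r\to\infty$ and $r=q^{o(1)}$.

- **Wide Orthogonal Networks.** Every sum of degree-$q$ ridge polynomials with orthonormal directions is learnable with $(d/\varepsilon)^{O(\sqrt q)}$ samples and time. To our knowledge, all earlier worst-case guarantees for this class have an exponent at least linear in $q$.

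## 2 Related Work

**Label Transformations in Index Models.** The information exponent governs online SGD and correlational queries (Ben Arous et al., 2021; Damian et al., 2022). Chen and Meka (2020) learn noiseless, non-degenerate low-rank polynomials from nearly linear samples. They observed that large labels force large relevant coordinates, and they recover directions one at a time. We use both ideas. Lee et al. (2024) prove by compactness that a bounded power of a polynomial link has information exponent at most two, without an explicit bound on the power. The generative exponent and its extensions determine the exponent of $d$ for a fixed link (Damian et al., 2024, 2025; Diakonikolas et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). We study the joint dependence on $d$ and $\varepsilon$, uniformly over links.

**Weak Signals and Wide Networks.** For sums of $M$ nearly orthogonal ridge polynomials with information exponent $p$, Oko et al. (2024) give an algorithm with $\widetilde O(Md^{p-1})$ samples and a correlational lower bound of $Md^{p/2}$. They introduce superorthogonal polynomials, prove that they exist, and deduce SQ lower bounds with unbounded exponents. Our lower bound follows this strategy. Its new ingredient is a nearly optimal degree bound. Defilippis et al. (2026) define the noise sensitivity exponent and show that it determines message-passing thresholds at high noise and large width. They note that it is at most two for polynomials of degree below 20 and is unbounded in general.

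**Analytic and Algebraic Tools.** Our growth estimate is an elementary relative of the Gaussian Markov–Bernstein inequalities (see Eskenazis and Ivanisvili, 2020). Periodic links are a known source of hardness (Song et al., 2021). The passage from small pairwise correlations to query lower bounds is due to Feldman et al. (2017). Recovering orthogonal directions from cumulant tensors is classical in independent component analysis (Comon, 1994; Goyal et al., 2014).

## 3 Problem Setup

Write $\gamma$ for the standard Gaussian measure and $\|g\|_k$ for the $L^k$ norm. Let $h_\alpha$ be the orthonormal Hermite polynomials, and let $\Pi_{<p}$ be the orthogonal projection onto polynomials of degree less than $p$. The letters $C,c$ denote positive absolute constants, and $C_0:=10^5$. In bounds involving $d$ and $\varepsilon$, the symbol $\lesssim$ hides factors depending only on the fixed integers $q,r,K,L$, and $\widetilde O$ also hides powers of $\log(d/\varepsilon)$. Constants in the exponents of $d$ and $\varepsilon$ are absolute. Time is counted in real arithmetic.

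Samples have the form $y=f(x)+\xi$ with $x\sim\mathcal N(0,I_d)$ and $\|f\|_2\le1$. The noise is independent of $x$, has mean zero, and satisfies $\|\xi\|_k\le\sqrt k$ for all $k\ge2$. Its law is unknown. We consider two classes of targets:

$$
\begin{aligned}
\mathcal P_{q,r}&:\quad f(x)=P(U^\top x), && U^\top U=I_r,\ \deg P\le q,\\
\mathcal A_q&:\quad f(x)=\textstyle\sum_{j=1}^d\sigma_j(\langle w_j,x\rangle), && (w_j)\text{ orthonormal},\ \deg\sigma_j\le q.
\end{aligned}
$$

Some $\sigma_j$ may vanish, so $\mathcal A_q$ covers all widths up to $d$. Given $\varepsilon\in(0,1/2)$, a *learner* must return $\widehat f$ with $\|\widehat f-f\|_2\le\varepsilon$ with probability at least $2/3$.

An SQ learner receives no samples. It asks for expectations of functions $\phi(x,y)\in[-1,1]$ and receives answers accurate to a tolerance $\tau$. As usual, $\tau^{-2}$ plays the role of the sample size.

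We call $(a,b)$ *achievable* for a class if, for all $d$ and $\varepsilon$, some SQ learner uses polynomially many queries in $d/\varepsilon$ and has $\tau^{-2}=O(d^a\varepsilon^{-b})$. The polynomial and the implied constant may depend on $q,r,a,b$. The *learning exponent* of the class is

$$
\rho:=\inf\{a:(a,a)\text{ is achievable}\}.
$$

## 4 Hermite Signals of Label Powers

**Definition 4.1 (Exponents and superorthogonality).** For a nonconstant polynomial $P$ on $\mathbb R^r$ and $z\sim\gamma$, set

$$
\mathrm{IE}(P):=\min\{|\alpha|\ge1:\mathbb E[Ph_\alpha]\ne0\},\qquad
\mathrm{NSE}(P):=\min\{l\ge1:\mathbb E[P^l(|z|^2-r)]\ne0\}.
$$

We call $P$ *$(K,L)$-superorthogonal* if $\mathbb E[P^lh_\alpha]=0$ for all $1\le l\le L$ and $1\le|\alpha|\le K$.

For $r=1$, NSE is the noise sensitivity exponent of Defilippis et al. (2026). To bound it, we reweight the Gaussian by an even power of the target. The next lemma says how large a power pushes the reweighted measure away from the origin.

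**Lemma 4.2 (Escape under reweighting).** *Let $p\ge1$, and let $g\ne0$ be a polynomial on $\mathbb R^r$ of degree at most $q$ with $\Pi_{<p}g=0$. For every integer $m\ge C_0r^2q/p$,*

$$
|g(z)|\le2^{-p}\|g\|_{2m}\qquad\text{whenever }|z|\le3\sqrt{rp}.
$$

**Theorem 4.3 (Degree inequality).** *Every nonconstant polynomial $P$ on $\mathbb R^r$ of degree at most $q$ satisfies*

$$
\mathrm{IE}(P)\cdot\mathrm{NSE}(P)\le4C_0r^2q.
$$

Both proofs are in Appendix A. For $K\ge2$, the theorem forces a $(K,L)$-superorthogonal polynomial to have degree $\Omega(KL/r^2)$. This is nearly attained.

**Theorem 4.4 (Superorthogonal polynomials of small degree).** *Let $K,L\ge2$ and $r\ge1$.*

1. *There is a $(K,L)$-superorthogonal polynomial on $\mathbb R^r$ of degree at most $CrKL^{1+10/r}\log^3L$.*
2. *There is one on $\mathbb R$ of degree at most $CKL^3\log L$.*
3. *There is an even $(2,L)$-superorthogonal polynomial on $\mathbb R$ of degree at most $CL^2\log L$.*

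Appendix B contains the proof. With $r=\lceil\log_2L\rceil$, the first degree is $O(KL\log^4L)$, so Theorem 4.3 is sharp up to logarithms at that rank.

The third part concerns even univariate links. For these, Defilippis et al. (2026) show that at signal-to-noise ratio $\lambda\to0$, message passing has threshold $n/d=\Theta(\lambda^{-\mathrm{NSE}})$. By Theorems 4.3 and 4.4, the largest such exponent at degree at most $q$ lies between $c\sqrt{q/\log q}$ and $Cq$.

## 5 Learning Exponents under Weak Signals

### 5.1 Upper and lower bounds for low-rank polynomials

Theorem 4.3 gives the learner a choice. Either the raw label has a Hermite signal of degree at most $K$, or a power of order $O(r^2q/K)$ has a quadratic signal. The first costs a power of $d$, and the second costs a power of $1/\varepsilon$.

**Theorem 5.1 (Spectral learning with label powers).** *Let $K\ge2$ and $m=\lceil C_0r^2q/K\rceil$. There is a learner for $\mathcal P_{q,r}$ that uses*

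$$
\widetilde O\big(d^{K-1}\varepsilon^{-(4mr+2)}\big)
$$

*samples and time polynomial in this quantity. Moreover, $(K+1,\,4mr+3)$ is achievable.*

For example, $K=2$ gives $\widetilde O(d)\,\varepsilon^{-O(r^3q)}$ samples. The proof is in Appendix C.

**Theorem 5.2 (SQ lower bound).** *Suppose a $(K,L)$-superorthogonal polynomial of degree at most $q$ exists on $\mathbb R^r$. Let $\xi\sim\mathcal N(0,1)$, let $d$ be large, and put $\varepsilon=\frac12d^{-K/(8L)}$. Every SQ learner for $\mathcal P_{q,r}$ either makes $\exp(\Omega(\sqrt d/r^2))$ queries or has*

$$
\tau^{-2}\gtrsim d^{(K+1)/4}\varepsilon^{-2}.
$$

*In particular, $(K/8,L)$ is not achievable.*

### 5.2 The square-root law

**Theorem 5.3 (Optimal exponents).** *For $q\ge2$ and $r\ge1$,*

$$
c\left(\frac{q}{r\log^3q}\right)^{\frac{r}{2r+10}}\le\rho(\mathcal P_{q,r})\le C\sqrt{r^3q},
$$

*where the lower bound assumes $q\ge Cr\log^3q$. For large $q$ and $r=\lceil\log_2q\rceil$, this gives*

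$$
\frac{c\sqrt q}{\log^2q}\le\rho(\mathcal P_{q,r})\le C\sqrt q\,\log^{3/2}q.
$$

*For the same $q$ and $r$:*

1. *$(a,b)$ is achievable if $a\ge3$, $b\ge C\log q$ and $ab\ge Cq\log^3q$.*
2. *$(a,b)$ is not achievable if $a,b\ge1$ and $ab\le cq/\log^4q$.*

Theorems 5.2 and 5.3 are proved in Appendix D. At logarithmic rank, keeping the exponent of $d$ constant therefore forces an exponent of $1/\varepsilon$ that is nearly linear in $q$. Balancing the two exponents gives $\sqrt q$.

### 5.3 Wide orthogonal networks

A quadratic signal is not enough for a wide network. If all $d$ neurons have the same link, every label-weighted second-moment matrix may be a multiple of the identity. We need a signal of order at least three that also separates across neurons.

Let $\kappa_{l,k}(\sigma)$ be the joint cumulant of $l$ copies of $\sigma(z)$ and $k$ copies of $z\sim\mathcal N(0,1)$.

**Lemma 5.4 (A cumulant of order $O(\sqrt q)$ survives).** *Let $K$ be the least even integer with $K^2\ge8C_0q$. If $\sigma\ne0$ is a univariate polynomial of degree at most $q$ with $\Pi_{<3}\sigma=0$, then $\kappa_{l,k}(\sigma)\ne0$ for some $1\le l\le K$ and $3\le k\le K$.*

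**Theorem 5.5 (Learning orthogonal networks).** *The class $\mathcal A_q$ has a learner whose sample size and running time are $\lesssim(d/\varepsilon)^{C\sqrt q}$. For large $q$,*

$$
c\,(q/\log q)^{1/4}\le\rho(\mathcal A_q)\le C\sqrt q.
$$

The proofs are in Appendix E. At constant accuracy, the theorem learns every network $M^{-1/2}\sum_{j\le M}\sigma_j(\langle w_j,x\rangle)$ with orthonormal directions and centered unit-variance links from $d^{O(\sqrt q)}$ samples. The links may be unknown and distinct, and their information exponents may be as large as $q$.

## 6 Conclusion and Discussion

Label transformations do not remove the degree from the cost of learning weak signals, but they reduce the exponent from $q$ to $\sqrt q$. The reason is that hiding $L$ powers from $K$ Hermite degrees requires polynomial degree of order $KL$.

The bounds match up to logarithms at logarithmic rank. For fixed rank $r$, they differ by a factor $q^{O(1/r)}$. They do not match for a single direction or for orthogonal networks, where the exponent remains between roughly $q^{1/4}$ and $q^{1/2}$. The lower bounds apply to the SQ model, and the network algorithm needs exact orthogonality. We have not optimized constants, so the results describe growth in $q$ rather than performance at small degrees.

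## Appendix A. Escape under reweighting

We use three standard facts about $z\sim\mathcal N(0,I_r)$. The first is hypercontractivity: $\|g\|_k\le(k-1)^{n/2}\|g\|_2$ for $k\ge2$ and $\deg g\le n$. The second is the moment bound

$$
\mathbb E|z|^{2j}=\prod_{i=0}^{j-1}(r+2i)\le(r+j-1)^j\le(rj)^j. \tag{1}
$$

The third is Mehler's formula: for $0\le t<1$,

$$
\sum_\alpha t^{|\alpha|}h_\alpha(z)^2=(1-t^2)^{-r/2}\exp\Big(\frac{t|z|^2}{1+t}\Big). \tag{2}
$$

**Proof of Lemma 4.2.** Normalize $\|g\|_{2m}=1$. The hypotheses imply $p\le q\le mp$ and $m\ge C_0r^2$.

*Growth on complex lines.* Let $u$ have degree at most $n$, and let $v$ be a real unit vector. Since $|h_\alpha(0)|\le1$, we have $|u(0)|\le(n+1)^{r/2}\|u\|_2$. The Hermite expansion also gives $\|\partial_vu\|_2\le\sqrt n\,\|u\|_2$. Applying both bounds to the Taylor series of $u$ yields

$$
|u(tv)|\le(n+1)^{r/2}e^{\sqrt n|t|}\|u\|_2\qquad(t\in\mathbb C).
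$$

Take $u=g^m$ and $n=mq$, and extract the $m$-th root. The prefactor becomes $(mq+1)^{r/(2m)}\le(2m^2p)^{r/(2m)}\le2p\le2^p$. Thus $|g(tv)|\le2^pe^{\omega|t|}$ with $\omega=\sqrt{q/m}$. By Cauchy's estimate on the circle $|t|=j/\omega$, the homogeneous part $g_j$ of degree $j\ge1$ satisfies

$$
|g_j(z)|\le2^p\,(e\omega|z|/j)^j. \tag{3}
$$

*Using the vanishing Hermite coefficients.* Put $R=\sum_{j\ge p}g_j$. The polynomial $g-R$ has degree less than $p$, and $\Pi_{<p}g=0$. Hence

$$
g=R-\Pi_{<p}R.
$$

Let $\lambda=e\omega\sqrt{r/p}$. The bound on $m$ gives $\lambda\le1/(100\sqrt r)$. Fix $|z|\le3\sqrt{rp}$. Summing (3), and using (1) for the second bound, we get

$$
|R(z)|\le2^{p+1}(3\lambda)^p,\qquad\|R\|_2\le2^{p+1}\lambda^p.
$$

Formula (2) with $t=1/(9r)$ gives $\sum_{|\alpha|<p}h_\alpha(z)^2\le2(9er)^p\le2(25r)^p$. By Cauchy–Schwarz, $|\Pi_{<p}R(z)|\le\sqrt2\,(5\sqrt r)^p\|R\|_2$. Therefore

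$$
|g(z)|\le5\,(10\sqrt r\lambda)^p\le5\cdot10^{-p}\le2^{-p}.\qquad\square
$$

**Proof of Theorem 4.3.** Put $g=P-\mathbb EP$, $p=\mathrm{IE}(P)$ and $m=\lceil C_0r^2q/p\rceil$. Let $\nu$ be the probability measure proportional to $g^{2m}\,d\gamma$. By Lemma 4.2, the ball of radius $3\sqrt{rp}$ has $\nu$-mass at most $1/4$. Hence $\mathbb E_\nu|z|^2\ge27r/4>r$, that is, $\mathbb E[g^{2m}(|z|^2-r)]>0$. Expanding $g^{2m}$ in powers of $P$ shows that $\mathrm{NSE}(P)\le2m\le4C_0r^2q/p$. $\square$

## Appendix B. Constructing superorthogonal polynomials

We start from a bounded function that nearly satisfies the moment equations. We approximate it by a polynomial and then correct the remaining error exactly.

### B.1 Approximation and exact correction

**Lemma B.1 (Taylor approximation).** *Suppose $|\partial_v^nF|\le A\Omega^n$ on $\mathbb R^r$ for all unit vectors $v$, where $n\ge\max(r,100L\Omega^2)$. Then the Taylor polynomial $\widetilde F$ of degree $n-1$ at the origin satisfies $\|F-\widetilde F\|_{4L}\le A2^{-n}$.*

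*Proof.* The pointwise error is at most $A(\Omega|z|)^n/n!$. By (1), its $L^{4L}$ norm is at most $A(e\Omega\sqrt{r+2Ln}/n)^n\le A(e\Omega\sqrt{3L/n})^n\le A2^{-n}$. $\square$

By Bernstein's inequality, the derivative hypothesis holds for a trigonometric sum bounded by $A$ whose frequencies have length at most $\Omega$.

In the next lemma, $T_1,\dots,T_L$ are polynomials with $\deg T_l=l$ and $|T_l|\le1$ on $[-1,1]$. Markov's polynomial inequality gives $|T_l^{(j)}|\le L^{2j}$ on that interval. We write $\|\cdot\|_{\rm row}$ for the largest absolute row sum of a matrix.

**Lemma B.2 (Exact correction).** *Let $L\ge2$, let $S$ be a nonempty finite set of nonzero multi-indices, and put $I=\{1,\dots,L\}\times S$. Let $\Lambda\ge1$ and $\delta=10^{-3}L^{-6}\Lambda^{-2}$. Suppose that $F:\mathbb R^r\to[-1,1]$ and functions $(\varphi_i)_{i\in I}$ satisfy the following.*

- *(a) $|\mathbb E[T_l(F)h_\alpha]|\le\delta$ for all $(l,\alpha)\in I$.*
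- *(b) $\sum_i\|\varphi_i\|_{2L}\le\Lambda$, and the matrix $J_{(l,\alpha),i}=\mathbb E[T_l'(F)\varphi_ih_\alpha]$ has $\|J-\mathrm{Id}\|_{\rm row}\le1/4$.*
- *(c) There are polynomials $\widetilde F,\widetilde\varphi_i$ with $\|F-\widetilde F\|_{2L}+\sum_i\|\varphi_i-\widetilde\varphi_i\|_{2L}\le\delta$.*

*Then some $P=\widetilde F+\sum_iv_i\widetilde\varphi_i$ is nonconstant and satisfies $\mathbb E[P^lh_\alpha]=0$ for all $(l,\alpha)\in I$.*

*Proof.* Put $t=8L^2\delta$. For $v\in[-t,t]^I$, define

$$
P_v=\widetilde F+\sum_iv_i\widetilde\varphi_i,\qquad E_v=P_v-F,\qquad G(v)_{(l,\alpha)}=\mathbb E[T_l(P_v)h_\alpha].
$$

Then $\|E_v-\sum_iv_i\varphi_i\|_{2L}\le\delta$ and $\|E_v\|_{2L}\le2\Lambda t\le L^{-2}$. Expand $T_l(F+E_v)$ around $F$. The terms of order at least two have total $L^2$ norm at most

$$
\sum_{j=2}^L\frac{(L^2\|E_v\|_{2L})^j}{j!}\le4L^4\Lambda^2t^2\le t/4.
$$

Consequently,

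$$
\|G(v)-v\|_\infty\le\delta+L^2\delta+\|Jv-v\|_\infty+t/4\le t.
$$

The continuous map $v\mapsto v-G(v)$ thus preserves the cube. Brouwer's theorem gives a $v$ with $G(v)=0$. Since $\mathbb Eh_\alpha=0$ and $1,T_1,\dots,T_L$ span the polynomials of degree at most $L$, the required moments vanish.

Suppose $P_v$ equals a constant $k$. Then $T_2'(F)=T_2'(k)-T_2''E_v$, while $T_1'$ is a nonzero constant. So row $(2,\alpha)$ of $J$ differs from a multiple of row $(1,\alpha)$ by at most $L^4\|E_v\|_4\Lambda\le2L^4\Lambda^2t<1/4$ in $\ell^1$. This puts a singular matrix within $1/2$ of the identity in $\|\cdot\|_{\rm row}$, which is impossible. $\square$

### B.2 A periodic starting point

Here $T_l$ is the Chebyshev polynomial, and $\mathbb E_\theta$ averages over the torus $(\mathbb R/2\pi\mathbb Z)^r$. We need $L$ perturbations that control $L$ moments independently. Using several coordinates lets us keep their frequencies low.

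**Lemma B.3.** *Let $L\ge2$ and $r\le\lceil\log_2L\rceil$. There are real trigonometric polynomials $\psi,b_1,\dots,b_L$, of degree at most $B=CL^{5/r}\log L$ in each coordinate, such that $|\psi|\le1$, $|b_i|\le4L$ and*

$$
\big\|\big(\mathbb E_\theta[T_l'(\psi)b_i]\big)_{l,i}-\mathrm{Id}\big\|_{\rm row}\le1/8.
$$

*For $r=1$ one may take $B=L+1$.*

*Proof.* For $r=1$, take $\psi=\cos\theta$ and $b_i=(2/i)\sin(i\theta)\sin\theta$. The identity $T_l'(\cos\theta)\sin\theta=l\sin(l\theta)$ makes the matrix exactly the identity.

For general $r$, define $\beta_i$ on $[-1,1]$ by $\beta_i(\cos\vartheta)=\frac4{\pi i}\sin(i\vartheta)$ for $\vartheta\in[0,\pi]$. Then $|\beta_i|\le2$ and $\frac12\int_{-1}^1T_l'\beta_i=\mathbf 1_{l=i}$.

Put $D=\lceil(32L^5)^{1/r}\rceil$ and $N=D^r$. Divide $[-1,1]$ into $N$ equal intervals. Let $a_u$ be the midpoint of interval $u$, and let $\beta_{i,u}$ be the average of $\beta_i$ over it. Since $|T_l''|\le L^4$,

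$$
\Big|\frac1N\sum_uT_l'(a_u)\beta_{i,u}-\mathbf 1_{l=i}\Big|\le\frac{2L^4}N\le\frac1{16L}. \tag{4}
$$

Divide the torus into $N$ cubes of side $2\pi/D$, also indexed by $u$. Call the concentric cube of half the side length the *core*. Let $\psi^0=a_u$ on cube $u$. Let $b_i^0=2^r\beta_{i,u}$ on its core, and $b_i^0=0$ off the cores. Then $|b_i^0|\le4L$ and $\mathbb E_\theta|b_i^0|\le2$. Also, $\mathbb E_\theta[T_l'(\psi^0)b_i^0]$ equals the average in (4).

To smooth these functions, use the probability density on the circle proportional to

$$
\Big(\frac{\sin(n\vartheta/2)}{n\sin(\vartheta/2)}\Big)^{2k},\qquad n=16D.
$$

This is a trigonometric polynomial of degree less than $kn$. The fraction is at least $1/2$ for $|\vartheta|\le1/n$. Its absolute value is at most $1/4$ for $\pi/(4D)\le|\vartheta|\le\pi$. So the latter set has mass $\eta\le\pi n4^{-k}$. Choose $k=O(\log L)$ so that $\eta\le1/(128rL^5)$.

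Let $\zeta$ have independent coordinates with this density. Define $\psi$ and $b_i$ by convolving $\psi^0$ and $b_i^0$ with the law of $\zeta$. They have the stated degrees and bounds.

If $\theta$ lies in core $u$ and $\|\zeta\|_\infty<\pi/(4D)$, then $|\psi(\theta+\zeta)-a_u|\le2r\eta$. Hence, on core $u$,

$$
\big|\mathbb E_\zeta T_l'(\psi(\theta+\zeta))-T_l'(a_u)\big|\le2r\eta L^4+2r\eta L^2\le4r\eta L^4.
$$

Finally, $\mathbb E_\theta[T_l'(\psi)b_i]=\mathbb E_\theta[b_i^0(\theta)\,\mathbb E_\zeta T_l'(\psi(\theta+\zeta))]$. This differs from the average in (4) by at most $8r\eta L^4\le1/(16L)$. Summing over $i$ finishes the proof. $\square$

**Proof of Theorem 4.4, parts 1 and 2.** Adding unused variables preserves superorthogonality, and $L^{10/r}\le2^{10}$ at $r=\lceil\log_2L\rceil$. We may therefore assume $r\le\lceil\log_2L\rceil$.

For a frequency $\omega$ chosen below, set

$$
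S=\{\alpha:1\le|\alpha|\le K\},\qquad F(z)=\psi(\omega z),\qquad\varphi_{(i,\alpha)}(z)=b_i(\omega z)h_\alpha(z).
$$

We have $|S|\le(r+1)^K$ and $\|h_\alpha\|_{4L}\le(4L)^{K/2}$. So we can take $\Lambda=4L^2(r+1)^K(4L)^{K/2}\le L^{CK}$ in Lemma B.2.

For $u\in\mathbb R^r$, we have $|\mathbb E[e^{\mathrm i\langle u,z\rangle}h_\alpha]|=|u^\alpha|e^{-|u|^2/2}/\sqrt{\alpha!}$. Also $\sum_{k\le2K}|u|^{2k}/k!\le4^Ke^{|u|^2/2}$. Thus every polynomial $g$ of degree at most $2K$ satisfies $|\mathbb E[e^{\mathrm i\langle u,z\rangle}g]|\le2^Ke^{-|u|^2/4}\|g\|_2$. Expanding a trigonometric polynomial $\Phi$ in its Fourier series gives

$$
\big|\mathbb E[\Phi(\omega z)g(z)]-\mathbb E_\theta\Phi\cdot\mathbb Eg\big|\le2^K\|\Phi\|_\infty\|g\|_2\sum_{u\in\mathbb Z^r\setminus\{0\}}e^{-\omega^2|u|^2/4}. \tag{5}
$$

Choose $\omega^2=C'K\log L$, with $C'$ a large absolute constant. The sum in (5) is then at most $8rL^{-C'K/4}$. We check the three conditions of Lemma B.2.

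- For (a), apply (5) with $\Phi=T_l(\psi)$ and $g=h_\alpha$.
- For (b), apply it with $\Phi=T_l'(\psi)b_i$ and $g=h_\alpha h_{\alpha'}$. Here $\|\Phi\|_\infty\le4L^3$, $\|g\|_2\le3^K$ and $\mathbb Eg=\mathbf 1_{\alpha=\alpha'}$. The errors from (5) total at most $1/8$ in each row, and Lemma B.3 contributes another $1/8$.
- For (c), apply Lemma B.1 to $\psi(\omega z)$ and $b_i(\omega z)$ with $\Omega=\omega B\sqrt r$ and $n=\lceil100L\Omega^2\rceil$. Multiply the latter approximants by $h_\alpha$. By Hölder's inequality, the total error is at most $(1+\Lambda)2^{-n}\le\delta$.

Lemma B.2 now gives a $(K,L)$-superorthogonal polynomial of degree at most $n+K=O(rKLB^2\log L)$. The two values of $B$ give the two claims. $\square$

### B.3 The even univariate case

**Proof of Theorem 4.4, part 3.** Use $F(z)=z^2e^{-z^2}$, $T_l(y)=y^l$ and $S=\{2\}$. From $\mathbb E[z^{2n}e^{-lz^2}]=(2n-1)!!\,(2l+1)^{-n-1/2}$ we obtain, for $l,i\ge0$,

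$$
\mathbb E[F^lz^{2i}(z^2-1)]=2i\,(2l+2i-1)!!\,(2l+1)^{-l-i-3/2}.
$$

The case $i=0$ gives condition (a) with no error. For $0\le l<L$ and $1\le i\le L$, the formula gives

$$
M_{l,i}:=\mathbb E[T_{l+1}'(F)z^{2i}h_2]=D_l\cdot i\prod_{t=1}^{i-1}(1+2tu_l),
$$

where $u_l=1/(2l+1)$ and $D_l=\sqrt2\,(l+1)(2l-1)!!\,(2l+1)^{-l-3/2}\ge L^{-CL}$.

Solving a linear system with matrix $M$ therefore has two steps. First interpolate a polynomial of degree less than $L$ at the points $u_l$. Then expand it in the Newton basis with nodes $-1/(2t)$, $1\le t\le L$. Each set of points lies in $[-1,1]$ and has spacing at least $1/(2L^2)$. The Lagrange and divided-difference formulas show that $M$ is invertible and that the entries of $M^{-1}$ are at most $L^{CL}$ in absolute value.

Put $\varphi_{l+1}=\widetilde\varphi_{l+1}=\sum_i(M^{-1})_{i,l}z^{2i}$. Then $J=\mathrm{Id}$, and (b) holds with $\Lambda\le L^{CL}$.

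For (c), write

$$
F(z)=\frac1{8\sqrt\pi}\int_{\mathbb R}(2-u^2)e^{-u^2/4}\cos(uz)\,du.
$$

Restrict the integral to $|u|\le\Omega$, where $\Omega^2=C'L\log L$. For large $C'$, this changes $F$ by at most $\delta/2$ uniformly. The restricted integral has $n$-th derivative at most $C\Omega^n$. Lemma B.1 approximates it within $\delta/2$ by an even polynomial of degree $O(L^2\log L)$.

Lemma B.2 gives an even nonconstant $P$ of this degree with $\mathbb E[P^lh_2]=0$ for $l\le L$. The moments against $h_1$ vanish by parity. $\square$

## Appendix C. Learning low-rank polynomials

Throughout, $K$ and $m$ are as in Theorem 5.1. We first show that a signal remains after conditioning on directions that are already known.

**Lemma C.1 (Conditional signal).** *Let $(u,w)$ be a standard Gaussian vector in $\mathbb R^r$, split into two blocks. Let $y=P(u,w)+\xi$, with $\deg P\le q$ and $\|P\|_2\le1$. If $\|P-\mathbb E_wP\|_2\ge\varepsilon/3$, then*

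$$
M:=\max\big|\mathbb E[y^lu^\beta h_\alpha(w)]\big|\gtrsim\varepsilon^{2m},
$$

*where the maximum is over $1\le l\le2m$, $|\beta|\le2mq$ and $1\le|\alpha|\le K$.*

*Proof.* For a mean-zero polynomial $g(w)$ of degree at most $q$, put

$$
N(g)=\sum_{1\le|\alpha|\le K}\Big(|\mathbb E[gh_\alpha]|^{2m}+|\mathbb E[g^{2m}h_\alpha]|\Big).
$$

Suppose $g\ne0$ and all the terms $\mathbb E[gh_\alpha]$ vanish. Then Lemma 4.2 applies with $p=K+1$. As in the proof of Theorem 4.3, $g^{2m}$ has a nonzero Hermite coefficient of degree two. Thus $N(g)>0$ for every $g\ne0$. Since $N$ is continuous and homogeneous of degree $2m$, compactness of the unit sphere gives $\|g\|_2^{2m}\lesssim N(g)$. Compactness affects only the multiplicative constant here.

Apply this to $g_u=P(u,\cdot)-\bar P(u)$, where $\bar P=\mathbb E_wP$. Jensen's inequality gives

$$
\varepsilon^{2m}\lesssim\mathbb E_uN(g_u). \tag{6}
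$$

The function $a_{l,\alpha}(u)=\mathbb E[y^lh_\alpha(w)\mid u]$ is a polynomial of degree at most $2mq$. By equivalence of norms on that space, $\|a_{l,\alpha}\|_{2m}\lesssim M$. We also have $\mathbb E_w[g_uh_\alpha]=a_{1,\alpha}(u)$.

Next, $t\mapsto\mathbb E(t+\xi)^l$ is monic of degree $l$ with bounded coefficients. Inverting this triangular system writes $\mathbb E_w[P^lh_\alpha]$ as a combination of $a_{1,\alpha},\dots,a_{l,\alpha}$ with bounded coefficients. Expand $(P-\bar P)^{2m}$ by the binomial theorem. Cauchy–Schwarz and hypercontractivity then give $\mathbb E_u|\mathbb E_w[g_u^{2m}h_\alpha]|\lesssim M$.

So (6) implies $\varepsilon^{2m}\lesssim M^{2m}+M$. Since $M\lesssim1$, the claim follows. $\square$

**Proof of Theorem 5.1.** Let $\mathcal U$ be the column space of $U$. A *frame* is a matrix with at most $r$ orthonormal columns.

*Population matrices.* Let $H_k(x)=(-1)^ke^{|x|^2/2}\nabla^ke^{-|x|^2/2}$ be the Hermite tensor. For a frame $V$, put $Q_V=I-VV^\top$. For $1\le l\le2m$, $|\beta|\le2mq$ and $1\le k\le K$, define

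$$
A(V)=Q_V^{\otimes k}\,\mathbb E[y^l(V^\top x)^\beta H_k(x)],
$$

viewed as a $d\times d^{k-1}$ matrix. The number of these matrices does not depend on $d$ or $\varepsilon$. With $F_l(x)=\mathbb E[y^l\mid x]$, Gaussian integration by parts gives

$$
A(V)=Q_V^{\otimes k}\,\mathbb E[(V^\top x)^\beta\nabla^kF_l(x)].
$$

The tensor $\nabla^kF_l$ takes values in $\mathcal U^{\otimes k}$, and $\mathbb E\|\nabla^kF_l\|_F^2\lesssim1$. This gives the first two properties below. The third is Lemma C.1, written in a basis of $\mathcal U$ that extends $V_*$.

1. $\|A(V)-A(V')\|_{\rm op}\lesssim\|V-V'\|_F$.
2. If the columns of $V_*$ lie in $\mathcal U$, then the columns of $A(V_*)$ lie in $\mathcal U\cap V_*^\perp$.
3. If in addition $\|f-\mathbb E[f\mid V_*^\top x]\|_2\ge\varepsilon/3$, then some $A(V_*)$ has operator norm at least $2\theta$. Here $\theta=c_*\varepsilon^{2m}$, and $c_*\in(0,1)$ depends only on $q,r,K$.

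*Estimation.* Let $Z=y^l(V^\top x)^\beta H_k(x)$, flattened in the same way. For unit vectors $v,v'$, the polynomial $v^\top H_kv'$ has degree at most $k$ and $L^2$ norm at most $\sqrt{k!}$. Hölder's inequality and hypercontractivity give $\|v^\top Zv'\|_t\lesssim t^{D}$ for $t\ge2$, where $D$ depends only on $q,r,K$. For $n\ge2$ independent copies, it follows that

$$
\|\mathbb EZZ^\top\|_{\rm op}+\|\mathbb EZ^\top Z\|_{\rm op}\lesssim d^{K-1},\qquad
\big(\mathbb E\max_{i\le n}\|Z_i\|_F^2\big)^{1/2}\lesssim d^{K/2}\log^Dn.
$$

We use the main theorem of Tropp (2016). For independent centered $d_1\times d_2$ matrices $S_i$, it states that

$$
\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}\le C\sqrt{\mathsf v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|S_i\|_{\rm op}^2\big)^{1/2},
$$

where $\mathsf v$ is the larger operator norm of $\sum_i\mathbb ES_iS_i^\top$ and $\sum_i\mathbb ES_i^\top S_i$.

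Let $\widehat A$ be the empirical mean of $Z$, projected by $Q_V^{\otimes k}$. Since $K/2\le K-1$, a batch of $\widetilde O(d^{K-1}\eta^{-2})$ samples gives $\|\widehat A-A(V)\|_{\rm op}\le\eta$ for all the matrices with probability at least $1-1/(6r)$.

*Algorithm.* Start with the empty frame and repeat these steps until it has $r$ columns.

- Compute all $\widehat A$ from a fresh batch.
- If every $\widehat A$ has operator norm at most $\theta$, stop.
- Otherwise, append a top left singular vector of an $\widehat A$ whose norm exceeds $\theta$. This vector is orthogonal to $V$.

Finally, estimate the coefficients $\mathbb E[y\,h_\beta(V^\top x)]$ for $|\beta|\le q$, and output the resulting polynomial.

*Correctness.* Condition on all estimates being accurate. Suppose that after $j$ rounds there is a frame $V_*$ in $\mathcal U$ with $\|V-V_*\|_F\le e_j$, where $e_0=0$. By property 1,

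$$
\|\widehat A-A(V_*)\|_{\rm op}\le\Delta_j,\qquad\Delta_j\lesssim e_j+\eta.
$$

An appended vector has the form $\widehat Av'/\|\widehat A\|_{\rm op}$ with $|v'|=1$. By property 2, it lies within $\Delta_j/\theta$ of $\mathcal U\cap V_*^\perp$. If $\Delta_j<\theta$, it lies within $2\Delta_j/\theta$ of a unit vector in that space. Append this unit vector to $V_*$. Then $e_{j+1}\le e_j+2\Delta_j/\theta$, so $e_j\le(C_*/\theta)^j\eta$ for some $C_*=C_*(q,r,K)\ge1$.

Choose $\eta=c_*'\varepsilon(\theta/C_*)^r\gtrsim\varepsilon^{2mr+1}$, with $c_*'=c_*'(q,r,K)$ small. By induction, $\Delta_j<\theta$ for $j<r$ and $e_j\le c_*'\varepsilon$ for $j\le r$.

At termination, either $V_*$ spans $\mathcal U$, or every $A(V_*)$ has norm less than $2\theta$. In both cases $f$ is within $\varepsilon/3$ of $G(V_*^\top x):=\mathbb E[f\mid V_*^\top x]$, by property 3. The polynomial $G$ has degree at most $q$ and norm at most one. Hence $\|G(V^\top x)-G(V_*^\top x)\|_2\lesssim e_j$, which is at most $\varepsilon/3$ for small $c_*'$.

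So $f$ is within $2\varepsilon/3$ of the span of the orthonormal functions $h_\beta(V^\top x)$. By Chebyshev's inequality, $\lesssim\varepsilon^{-2}$ fresh samples estimate its projection onto this span within $\varepsilon/3$, with probability at least $5/6$. This proves the sample and time bounds.

*SQ implementation.* It suffices to estimate each entry of $\mathbb EZ$ within $\eta d^{-K/2}$. The moment bounds allow each entry to be truncated at a polylogarithmic level with bias below this accuracy. The final coefficients are handled in the same way. Thus $\tau^{-2}=\widetilde O(d^K\varepsilon^{-(4mr+2)})$ suffices, and $(K+1,4mr+3)$ is achievable. $\square$

## Appendix D. Statistical query lower bound and the square-root law

**Proof of Theorem 5.2.** Affine changes preserve superorthogonality, so normalize the given polynomial to have $\mathbb EP=0$ and $\|P\|_2=1$. Put $\mu=d^{-1/4}$ and $s=2\varepsilon$. Then $s^{2L}=\mu^K$.

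*The hard family.* Two independent uniform unit vectors have inner product larger than $\mu/r$ in absolute value with probability at most $2e^{-d\mu^2/(2r^2)}$. A union bound gives $N=\lfloor e^{c\sqrt d/r^2}\rfloor$ frames with $r$ columns such that $\|U^\top U'\|_{\rm op}\le\mu$ for distinct $U,U'$.

If $G_k$ belongs to the Hermite space of degree $k$ on $\mathbb R^r$, then

$$
|\mathbb E[G_k(U^\top x)G_k(U'^\top x)]|\le\mu^k\|G_k\|_2^2, \tag{7}
$$

because this expectation is the quadratic form of $(U^\top U')^{\otimes k}$ at the coefficient tensor of $G_k$. In particular, the targets $f_U=sP(U^\top x)$ are more than $2\varepsilon$ apart for large $d$. No hypothesis is accurate for two of them.

*Clipping.* Let $g$ be $sP$ clipped to $[-1,1]$. For $1\le l\le L$, we have $|g^l-(sP)^l|\le|sP|^{L+1}$. For $l>L$, we have $|g^l|\le|sP|^{L+1}$. By superorthogonality, the part of $g^l$ in Hermite degrees $1,\dots,K$ therefore has norm $\lesssim s^{L+1}$, uniformly in $l\ge1$. Also $\|g^l\|_2\le s$.

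Relative to $\mathcal N(0,I_d)\otimes\mathcal N(0,1)$, the clipped model $y=g(U^\top x)+\xi$ has density

$$
D_U(x,y)=\sum_{l\ge0}\frac{g(U^\top x)^l\,h_l(y)}{\sqrt{l!}}.
$$

Its average $D_0(y)$ over $x$ is a probability density that does not depend on $U$. In $L^2$ of the reference measure,

$$
\langle D_U-D_0,D_{U'}-D_0\rangle=\sum_{l\ge1}\frac{\operatorname{Cov}\big(g(U^\top x)^l,\,g(U'^\top x)^l\big)}{l!}.
$$

This is at most $2$ when $U=U'$. For distinct frames, (7) shows that its absolute value is $\lesssim\mu s^{2L+2}+\mu^{K+1}s^2$. It is thus at most $\chi:=C_*s^2\mu^{K+1}$, where $C_*\ge1$ does not depend on $d$.

*Answering queries.* Suppose $\tau^2\ge8\chi$. Fix a query $\phi$, and let $n$ be the number of frames with $|\langle\phi,D_U-D_0\rangle|>\tau/2$. Sum these differences with the appropriate signs and apply Cauchy–Schwarz. This gives $n^2\tau^2/4\le2n+n^2\chi$, so $n\le16/\tau^2$.

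Removing the clipping changes any query mean by at most $2\Pr(|sP|>1)\le2s^k\|P\|_k^k$, for every $k$. For a large fixed $k$ and all large $d$, this is at most $\tau/2$. Hence $\langle\phi,D_0\rangle$ is a valid answer for all but $16/\tau^2$ of the targets.

Let the oracle give this answer whenever it is valid. Fix the learner's random choices, and suppose it makes $Q$ queries. All but $16Q/\tau^2$ targets lead to the same output, which is accurate for at most one of them. The success probability on a uniformly chosen target is therefore at most $(16Q/\tau^2+1)/N$. Since $\tau$ is at least an inverse polynomial in $d$, success requires $Q\ge\exp(\Omega(\sqrt d/r^2))$.

The remaining case is $\tau^{-2}>1/(8\chi)\gtrsim d^{(K+1)/4}\varepsilon^{-2}$. Since $d^{K/8}\varepsilon^{-L}=2^Ld^{K/4}$, the pair $(K/8,L)$ is not achievable. $\square$

**Proof of Theorem 5.3.** Achievability is preserved when $a$ or $b$ increases. In Theorem 5.1, we have

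$$
4mr+3\le4C_0r^3q/K+4r+3.
$$

Taking $K=\lceil\sqrt{r^3q}\rceil+1$ gives the upper bound on $\rho$. Taking $K=\lfloor a\rfloor-1\ge a/2$ gives statement 1.

For the lower bound on $\rho$, choose

$$
L=\Big\lfloor\big(cq/(r\log^3q)\big)^{r/(2r+10)}\Big\rfloor,\qquad K=8L.
$$

The assumption on $q$ ensures $L\ge2$. Theorem 4.4 gives a $(K,L)$-superorthogonal polynomial of degree at most $q$. By Theorem 5.2, $(L,L)$ is not achievable, so $\rho\ge L$. For $r=\lceil\log_2q\rceil$ we have $q^{1/r}\le2$, which gives the second display.

For statement 2, take $K=\lceil8a\rceil$ and $L=\max(2,\lceil b\rceil)\le q$. The degree in Theorem 4.4 is then at most $Cab\log^4q\le q$, and Theorem 5.2 applies. $\square$

## Appendix E. Learning orthogonal networks

**Proof of Lemma 5.4.** We expand exponentially weighted Hermite coefficients in powers of the weighting parameter, a device also used by Higuchi et al. (2026, Lemma 4.1). As formal power series,

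$$
\mathbb E\,e^{t\sigma(z)+sz-s^2/2}
=\sum_{l,k\ge0}\mathbb E[\sigma^lh_k]\frac{t^ls^k}{l!\sqrt{k!}}
=\exp\Big(\sum_{l\ge1,\,k\ge0}\kappa_{l,k}(\sigma)\frac{t^ls^k}{l!\,k!}\Big).
$$

Suppose all the cumulants in the statement vanish. Comparing coefficients of $t$ gives $\kappa_{1,k}=\sqrt{k!}\,\mathbb E[\sigma h_k]$, so $\Pi_{<K+1}\sigma=0$.

Modulo $t^{K+1}$ and $s^{K+1}$, the exponent on the right is divisible by $t$ and has degree at most two in $s$. The coefficient of $t^l$ in its exponential then has degree at most $2l$ in $s$. Therefore

$$
\mathbb E[\sigma^lh_K]=0\qquad\text{whenever }2l<K. \tag{8}
$$

Put $m=\lceil C_0q/K\rceil$. The choice of $K$ gives $4m\le K/2+4<K$. Let $\nu$ be the probability measure proportional to $\sigma^{2m}\,d\gamma$, and let $I=[-3\sqrt K,3\sqrt K]$. By Lemma 4.2, the density $d\nu/d\gamma$ is at most $1/4$ on $I$. Hence $\nu(I)\le1/4$ and $\int_I|h_K|\,d\nu\le1/4$.

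All zeros of $h_K$ lie in $[-2\sqrt K,2\sqrt K]$, and $K$ is even. So $h_K\ge K^{K/2}/\sqrt{K!}\ge1$ outside $I$. It follows that $\mathbb E_\nu h_K\ge3/4-1/4>0$. This contradicts (8) with $l=2m$. $\square$

**Proof of Theorem 5.5.** Let $K$ be as in Lemma 5.4. Put $Q=\Pi_{<3}f$ and $g_j=\sigma_j-\Pi_{<3}\sigma_j$. Then

$$
y':=y-Q(x)=\sum_jg_j(\langle w_j,x\rangle)+\xi,\qquad\sum_j\|g_j\|_2^2\le1.
$$

*Cumulant tensors.* For $1\le l\le K$ and $3\le k\le K$, let $\mathcal C_{l,k}$ be the joint cumulant tensor of $l$ copies of $y'$ and $k$ copies of $x$. Write $z_j=\langle w_j,x\rangle$. The vector $(y',x)$ is the sum of the independent vectors $(g_j(z_j),z_jw_j)$ and $(\xi,0)$. Additivity of cumulants gives

$$
\mathcal C_{l,k}=\sum_j\kappa_{l,k}(g_j)\,w_j^{\otimes k}.
$$

Set $S_j^2=\sum_{l,k}\kappa_{l,k}(g_j)^2$, with the same ranges of $l$ and $k$. Each $\kappa_{l,k}$ is continuous and homogeneous of degree $l\le K$. Lemma 5.4 and compactness of the unit sphere therefore give $S_j\gtrsim\|g_j\|_2^K$.

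*Estimation.* Let $\eta\in(0,\varepsilon/4)$. Empirical Hermite coefficients from $\lesssim d^2\eta^{-2}$ samples give a quadratic $\widehat Q$ with $\|\widehat Q-Q\|_2\le\eta$, with probability at least $0.95$.

Each entry of $\mathcal C_{l,k}$ is a fixed polynomial in the moments $\mathbb E[(y')^ix^\beta]$ with $i,|\beta|\le K$. By hypercontractivity, these moments and the variances of their integrands are $\lesssim1$. Replacing $Q$ by $\widehat Q$ changes each moment by $\lesssim\eta$. There are $\lesssim d^K$ such moments. By Chebyshev's inequality and a union bound, $\lesssim d^K\eta^{-2}$ fresh samples estimate all the tensors with Frobenius error $\lesssim d^{K/2}\eta$, with probability at least $0.95$.

*Recovering the directions.* Contract the last $k-2$ indices of each $\mathcal C_{l,k}$ with an independent tensor of i.i.d. standard Gaussians, and add the results. Since $k\ge3$, the tensors $w_j^{\otimes(k-2)}$ are orthonormal. The resulting matrix is therefore

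$$
W=\sum_j\mu_jw_jw_j^\top,\qquad\mu_j\sim\mathcal N(0,S_j^2)\text{ independently}.
$$

The same contractions of the estimated tensors give a symmetric matrix $\widehat W$. With probability at least $0.95$, it satisfies $\|\widehat W-W\|_F\lesssim d^{K/2}\eta$. Compute an orthonormal eigenbasis $(\widehat w_i)$ of $\widehat W$.

Call $j$ *significant* if $\|g_j\|_2\ge\varepsilon/(4\sqrt d)$. The other terms together have $L^2$ norm at most $\varepsilon/4$. For significant $j$, we have $S_j\ge S_0$ for some $S_0\gtrsim(\varepsilon/\sqrt d)^K$. The Gaussian density bound and a union bound show that, with probability at least $0.95$, every significant $\mu_j$ is at distance at least $\Gamma=S_0/(20d^2)$ from all other eigenvalues.

The Davis–Kahan theorem (Yu et al., 2015, Corollary 1) then gives, for each significant $j$, an index $i$ and a sign such that

$$
|w_j\pm\widehat w_i|\le\frac{2^{3/2}\|\widehat W-W\|_{\rm op}}{\Gamma}\lesssim d^{K+2}\varepsilon^{-K}\eta.
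$$

*Fitting the links.* For unit vectors $w,w'$, we have $\|g_j(\langle w,x\rangle)-g_j(\langle w',x\rangle)\|_2\lesssim|w-w'|$. Choose $\eta=c_*(\varepsilon/d)^{K+3}$, with $c_*=c_*(q)$ small. Replacing all significant directions by their estimates then costs at most $\varepsilon/4$.

So $f-Q$ is within $\varepsilon/2$ of the span of the functions $h_n(\langle\widehat w_i,x\rangle)$ with $3\le n\le q$ and $i\le d$. These functions are orthonormal and orthogonal to $Q$. Their empirical correlations with $y$, from $\lesssim d\varepsilon^{-2}$ fresh samples, estimate the projection within $\varepsilon/4$ with probability at least $0.95$.

Adding $\widehat Q$ gives total error at most $\varepsilon$ with probability at least $3/4$. The sample size is $\lesssim(d/\varepsilon)^{3K+6}$, and the time is polynomial in this quantity. Since $K=O(\sqrt q)$, the first claim follows.

*Bounds on the exponent.* The algorithm uses only expectations of polynomials of bounded degree with bounded moments. Truncation as in Appendix C turns it into an SQ learner, so $\rho(\mathcal A_q)\le C\sqrt q$.

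For the lower bound, note that $\mathcal P_{q,1}\subseteq\mathcal A_q$. Take $L=\lfloor c(q/\log q)^{1/4}\rfloor$. Part 2 of Theorem 4.4 gives an $(8L,L)$-superorthogonal univariate polynomial of degree at most $q$. By Theorem 5.2, $\rho(\mathcal A_q)\ge L$. $\square$
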